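# Characterizing Linear Convergence of Cutting-Set Methods for Robust Best Approximation under Affine Data Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cutting-set method computes a robust best approximation in a Hilbert space by adding, in each round, a worst-case scenario for each of the $m$ uncertain constraints. We study its speed when the constraints are convex in the variable and affine in the uncertain parameters. Whenever Lagrange multipliers exist, convergence is linear for uncertainty sets that are ellipsoids, strictly feasible intersections of ellipsoids and half-spaces, $\ell^p$ balls, or convex bodies with real-analytic boundary. The ratio depends only on $m$ and the uncertainty sets, and no nondegeneracy is required. For the version of the method that may add further scenarios, we characterize the convex bodies that give such a uniform linear rate. We then show that multipliers alone do not make the method fast. For every $\delta>0$ there is a strictly feasible finite-dimensional problem with two linear constraints, each with the convex hull of two flat ellipsoids as its uncertainty set, on which the error after $n$ rounds is at least $cn^{-1/2-\delta}$. As an application, we obtain linear convergence for robust shape-preserving interpolation under ellipsoidal uncertainty, if the problem is strictly feasible or is feasible with piecewise polynomial data.

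**Key words.** Robust optimization, best approximation, cutting-set method, Lagrange multipliers, linear convergence, ellipsoidal uncertainty, shape-preserving interpolation

## 1 Introduction

Let $C$ be a closed convex subset of a Hilbert space $X$. In the robust optimization approach [1], the best approximation to $\bar x\in X$ under uncertain constraints is the projection $x^*=P_K(\bar x)$ onto

$$K:=\{x\in C: g_i(x,v)\le 0,\ \forall v\in\mathcal V_i,\ i=1,\dots,m\}.$$

Throughout, $K\neq\emptyset$, each $\mathcal V_i\subseteq\mathbb R^{k_i}$ is nonempty, compact and convex, each $g_i(\cdot,v)$ is continuous and convex, and each $g_i(x,\cdot)$ is affine.

Jeyakumar, Wang and Li [10] proved that, under the strong conical hull intersection property and a closed convex cone condition, $x^*$ is described by one scenario $\bar v_i\in\mathcal V_i$ per constraint:

$$x^*=P_C\Big(\bar x-\sum_{i=1}^m\lambda_il_i\Big),\quad \lambda_i\ge0,\quad l_i\in\partial g_i(\cdot,\bar v_i)(x^*),\quad \sum_{i=1}^m\lambda_ig_i(x^*,\bar v_i)=0. \tag{1.1}$$

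They left numerical methods for further research. The scenarios $\bar v_i$ are not known in advance, and a standard way to search for them is the *cutting-set method* of Blankenship and Falk [3] and Mutapcic and Boyd [12]. It starts with empty lists $S_1,\dots,S_m$. Round $n=0,1,\dots$ has two steps.

1. Compute $x_n=P_{K_n}(\bar x)$, where $K_n=\{x\in C:g_i(x,v)\le0,\ \forall v\in S_i,\ \forall i\}$.
2. For each $i$, add to $S_i$ a maximizer of $g_i(x_n,\cdot)$ over $\mathcal V_i$.

In the *extended method*, finitely many further scenarios may be added in Step 2.

The general iteration bound in [12] is a power of the reciprocal tolerance, with the number of variables as exponent. For strongly convex objectives, duality with conditional gradient methods gives an objective error $O(1/n)$ under a constraint qualification [8, 13], and hence $\|x_n-x^*\|=O(n^{-1/2})$. Linear rates for related exchange methods are known under nondegeneracy conditions at the solution [5, 9]. Even for smooth data the method can reduce to bisection [15, Example 2.1].

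The aim of this paper is to show that, once (1.1) holds, the shape of the uncertainty sets decides whether a linear rate can be guaranteed. There are three main results.

- If each $\mathcal V_i$ is an ellipsoid of dimension at most $k$, then $\|x_n-x^*\|=O(2^{-n/(5^km)})$ for every $X$ and $C$. Linear convergence extends to strictly feasible intersections of ellipsoids and half-spaces, $\ell^p$ balls and bodies with analytic boundary. Strictly feasible sets defined by $r$ convex polynomial inequalities give the rate $\exp(-c(n/m)^{1/r})$.
- The extended method has a uniform linear rate for a convex body $\mathcal V$ if and only if a certain count of overlapping caps of $\mathcal V$ grows at most logarithmically.
- For every $\delta>0$, the basic method can have error at least $cn^{-1/2-\delta}$ for all $n\ge1$ on a single strictly feasible problem, in a finite dimension depending on $\delta$. The problem has two constraints, their uncertainty set is the convex hull of two flat ellipsoids, and every worst-case scenario is unique.

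Section 2 collects the preliminary facts. Section 3 proves the convergence rates. Section 4 gives the characterization and the slow example. Section 5 treats shape-preserving interpolation, and Section 6 lists the questions that remain.

## 2 Preliminaries

Write

$$f(x)=\tfrac12\|x-\bar x\|^2,\qquad G(x)=\max_i\max_{v\in\mathcal V_i}g_i(x,v),\qquad \Delta_n=f(x^*)-f(x_n).$$

The sets $K_n$ decrease and contain $K$. So the variational inequality for projections gives, for $n\le n'$,

$$\tfrac12\|x_{n'}-x_n\|^2\le\Delta_n-\Delta_{n'},\qquad \tfrac12\|x^*-x_n\|^2\le\Delta_n. \tag{2.1}$$

In particular $(x_n)$ is a Cauchy sequence. Since an affine function is determined by finitely many of its values,

$$R:=\sup_n\max_i\max_{v\in\mathcal V_i}|g_i(x_n,v)|<\infty .$$

For $\varepsilon>0$ put

$$A_\varepsilon=\{x\in C:f(x)\le f(x^*)-\varepsilon\},\qquad \omega(\varepsilon)=\inf_{x\in A_\varepsilon}G(x).$$

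**Lemma 2.1.** *If $A_\varepsilon\neq\emptyset$, then $\omega(\varepsilon)>0$, and there are $\bar v_i\in\mathcal V_i$ such that $\max_ig_i(x,\bar v_i)\ge\omega(\varepsilon)$ for all $x\in A_\varepsilon$.*

*Proof.* The set $A_\varepsilon$ is convex, weakly compact and disjoint from $K$, and $G$ is weakly lower semicontinuous. Hence $\omega(\varepsilon)>0$.

The convex hull of the functions $g_i(\cdot,v)$ is a compact subset of a finite-dimensional function space. By the minimax theorem [16], one of its members is at least $\omega(\varepsilon)$ on $A_\varepsilon$. As $g_i$ is affine in $v$, this member has the form $\sum_i\mu_ig_i(\cdot,\bar v_i)$ with $\mu_i\ge0$ and $\sum_i\mu_i=1$. □

**Lemma 2.2.** *Suppose that (1.1) holds, or that the robust Slater condition holds, i.e. $G(\hat x)<0$ for some $\hat x\in C$. Then there is $\Lambda\ge0$ such that*

$$\varepsilon\le\Lambda\,\omega(\varepsilon)\quad\text{whenever }A_\varepsilon\ne\emptyset. \tag{2.2}$$

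*Under (1.1) one can take $\Lambda=\sum_i\lambda_i$.*

*Proof.* Let $x\in A_\varepsilon$. Under (1.1),

$$\varepsilon\le\langle\bar x-x^*,x-x^*\rangle\le\sum_i\lambda_i\langle l_i,x-x^*\rangle\le\sum_i\lambda_ig_i(x,\bar v_i)\le\Lambda G(x).$$

Under the Slater condition, $(1-t)x+t\hat x\in K$ for $t=G(x)/(G(x)-G(\hat x))$. So $\varepsilon\le tf(\hat x)\le f(\hat x)G(x)/|G(\hat x)|$. □

We also use two standard facts. In a normed space of dimension $d$, a ball of radius $B$ contains at most $(1+2B)^d$ points at mutual distance at least $1$. A positive semialgebraic function on $(0,\varepsilon_0)$ is at least $c\varepsilon^a$ near $0$, for some $c,a>0$ [4, Section 2.6]. The following embedding theorem is needed only for Theorem 4.2.

**Lemma 2.3.** (Kahane [11]; see also [17]) *For every $\eta>0$ there are $d\in\mathbb N$ and $H:\mathbb R\to\mathbb R^d$ such that*

$$|s-t|\le\|H(s)-H(t)\|^2\le(1+\eta)|s-t|\qquad(s,t\in\mathbb R).$$

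## 3 Convergence Rates under Uncertainty

In this section we bound the number of rounds by a quantity that depends only on the uncertainty sets. All the results hold for the extended method.

The scenarios violated by an iterate form a cap of the uncertainty set, and this cap contains none of the earlier worst cases. We count how many such caps can share a point.

**Definition 3.1. (Cap Number)** *Let $\mathcal V\subseteq\mathbb R^k$ be compact and convex, and let $0<\varepsilon\le1$. An $\varepsilon$-chain is a finite sequence of affine functions $\ell_s$ with $|\ell_s|\le1$ on $\mathcal V$, together with maximizers $v_s$ of $\ell_s$ over $\mathcal V$ and a point $\bar v\in\mathcal V$, such that*

$$\ell_s(\bar v)\ge\varepsilon\ \text{ for all }s,\qquad \ell_s(v_j)\le0\ \text{ for all }j<s.$$

*The cap number $\nu_{\mathcal V}(\varepsilon)$ is the greatest length of an $\varepsilon$-chain.*

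The cap number is invariant under affine isomorphisms and nonincreasing in $\varepsilon$. It is finite, because the members of a chain are $\varepsilon$-separated in the uniform norm on $\mathcal V$.

**Example 3.1. (A Scenario That Stays Hidden)** Let $\mathcal V=\{(u,t)\in\mathbb R^2\times\mathbb R:\|u\|\le t\le1\}$ and $\varepsilon\le\frac12$. Take unit vectors $u_s$ with $\|u_j-u_s\|^2\ge10\varepsilon$ for $j\ne s$, and put

$$\ell_s(u,t)=\varepsilon+\tfrac14\big(\langle u_s,u\rangle-(1-\varepsilon)t\big).$$

The maximizer of $\ell_s$ is $(u_s,1)$, and $\ell_s(u_j,1)=\frac54\varepsilon-\frac18\|u_j-u_s\|^2\le0$ for $j\neq s$. The apex $\bar v=0$ is violated every time but is never the worst case. Thus $\nu_{\mathcal V}(\varepsilon)\ge c\varepsilon^{-1/2}$.

**Theorem 3.1. (Counting the Rounds)** *If $\Delta_n>0$, then*

$$n+1\le\sum_{i=1}^m\nu_{\mathcal V_i}\big(\omega(\Delta_n)/R\big).$$

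*In particular $\Delta_n\to0$ and $x_n\to x^*$, with no constraint qualification.*

*Proof.* Apply Lemma 2.1 with $\varepsilon=\Delta_n$. For each $s\le n$ we have $x_s\in A_\varepsilon$, so we may assign to $s$ an index $i$ with $g_i(x_s,\bar v_i)\ge\omega(\varepsilon)$.

Fix $i$, and consider the functions $g_i(x_s,\cdot)/R$ of the rounds assigned to $i$, with the maximizers chosen in Step 2. Each iterate satisfies all scenarios added before it. These functions therefore form an $\omega(\varepsilon)/R$-chain with common point $\bar v_i$. Summing over $i$ gives the bound.

Since $\omega$ is positive and nondecreasing, $\Delta_n$ cannot stay above a positive number. Convergence follows from (2.1). □

**Corollary 3.1. (Ellipsoidal Uncertainty)** *Suppose that each $\mathcal V_i$ is an ellipsoid of dimension at most $k$ and that (2.2) holds. Then*

$$\|x_n-x^*\|\le8\sqrt{\Lambda R}\;2^{-n/(5^km)}\qquad(n\ge0).$$

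*Proof.* Take an $\varepsilon$-chain for the unit ball of $\mathbb R^k$ and discard its first member. Each remaining function takes a nonpositive value on the ball. So $\|v_s\|=1$ and

$$\ell_s(w)=\gamma_s-\rho_s(1-\langle v_s,w\rangle),\qquad \varepsilon\le\gamma_s\le2\rho_s\le2 .$$

Put $r_s=(2\gamma_s/\rho_s)^{1/2}\in[\sqrt{2\varepsilon},2]$. On the ball, $1-\langle v_s,w\rangle\ge\frac12\|v_s-w\|^2$, with equality on the sphere. Hence $\|v_s-\bar v\|<r_s$, and $\|v_s-v_j\|\ge r_s$ for the remaining $j<s$.

It follows that at most $5^k$ indices have $r_s$ in a given interval $[r,2r)$. Therefore

$$\nu(\varepsilon)\le1+5^k\big(1+\tfrac12\log_2(2/\varepsilon)\big).$$

Theorem 3.1 and (2.2) give $\Delta_n\le2\Lambda R\,4^{\,2-n/(5^km)}$, and (2.1) completes the proof. □

We now turn to sets whose caps need not be round. Let

$$\mathcal V=\{v\in\mathbb R^k:F_l(v)\le0,\ l=1,\dots,P\}$$

be compact, with each $F_l$ convex and differentiable on $\mathbb R^k$. Put

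$$D_l(w,v)=F_l(w)-F_l(v)-\langle\nabla F_l(v),w-v\rangle\ge0 .$$

**Theorem 3.2. (Cap Numbers of Doubling Sets)** *Suppose that, for some $A\ge1$ and $r\ge1$:*

(i) *some $w^\circ\in\mathcal V$ satisfies $F_l(w^\circ)<0$ for every non-affine $F_l$;*

(ii) *$D_l(2w-v,v)\le A\,D_l(w,v)$ whenever $v,w\in\mathcal V$ and $F_l(v)=0$;*

(iii) *the non-affine $F_l$ fall into at most $r$ groups, with $D_l\le A\,D_{l'}$ on $\mathcal V\times\mathcal V$ for $l,l'$ in the same group.*

*Then $\nu_{\mathcal V}(\varepsilon)\le c\log^r(2/\varepsilon)$ for $0<\varepsilon\le1$, with $c$ independent of $\varepsilon$.*

*Proof.* Let $v,v',w\in\mathcal V$ with $F_l(v')=0$. The functions $D_l(\cdot,v)$ and $D_l(\cdot,v')$ differ by an affine function, so their second differences at $v',w,2w-v'$ agree:

$$D_l(v',v)-2D_l(w,v)+D_l(2w-v',v)=-2D_l(w,v')+D_l(2w-v',v').$$

By (ii),

$$D_l(v',v)\le2D_l(w,v)+A\,D_l(w,v'). \tag{3.1}$$

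Take an $\varepsilon$-chain. At the cost of a factor $2^P$, we may assume that all $v_s$ have the same active set $J=\{l:F_l(v_s)=0\}$. Put $\gamma_s=\ell_s(v_s)\ge\varepsilon$ and $E_s=1-\ell_s/\gamma_s$. By (i) and the Karush–Kuhn–Tucker theorem [14, Section 28], there are $\beta_{sl}\ge0$ with $\nabla\ell_s=\gamma_s\sum_{l\in J}\beta_{sl}\nabla F_l(v_s)$. Thus

$$E_s(w)=\sum_{l\in J}\beta_{sl}\big(D_l(w,v_s)-F_l(w)\big). \tag{3.2}$$

Taking $w=\bar v$ gives

$$\sum_{l\in J}\beta_{sl}D_l(\bar v,v_s)\le1. \tag{3.3}$$

Taking $w=w^\circ$ gives $\beta_{sl}|F_l(w^\circ)|\le2/\varepsilon$. So, for each group $\Gamma$, the number

$$b_{s\Gamma}=1+\sum_{l\in\Gamma\cap J}\beta_{sl}$$

lies in $[1,c_1/\varepsilon]$, where $c_1$ depends only on the $F_l$ and $w^\circ$. Sort the indices $s$ by the integer vector $(\lfloor\log_2b_{s\Gamma}\rfloor)_\Gamma$. There are $O(\log^r(2/\varepsilon))$ classes, and it suffices to bound the size of each by a constant.

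Let $s,j$ belong to one class, and let $D_{\max}$ bound all $D_l$ on $\mathcal V\times\mathcal V$. For each group meeting $J$, condition (iii) and (3.3) for $j$ give

$$\sum_{l\in\Gamma\cap J}\beta_{sl}D_l(\bar v,v_j)\le2A\,b_{j\Gamma}\min_{l\in\Gamma\cap J}D_l(\bar v,v_j)\le2A(D_{\max}+1).$$

For affine $F_l$ we have $D_l=0$. Since $F_l(v_j)=0$ for $l\in J$, it follows from (3.1)–(3.3) that

$$0\le E_s(v_j)=\sum_{l\in J}\beta_{sl}D_l(v_j,v_s)\le B:=2+2rA^2(D_{\max}+1).$$

Also $E_j(v_j)=0$, while $E_s(v_j)\ge1$ for $j<s$. Restricted to the maximizers of the class, the affine functions $E_s$ are thus bounded by $B$ and $1$-separated in the uniform norm. They lie in a space of dimension at most $k+1$, so there are at most $(1+2B)^{k+1}$ of them. □

**Remark 3.1. (Relation to Covering Lemmas)** The count in Corollary 3.1 is of Besicovitch type. Inequality (3.1) is a form of the engulfing property, known for caps of convex surfaces of finite type [6] and for sections of convex functions [7]. Identity (3.2) lets us use it on intersections, whose boundaries have corners.

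**Corollary 3.2. (Further Uncertainty Sets)** *Suppose that each $\mathcal V_i$ is one of the following:*

(a) *a compact intersection of finitely many half-spaces and full-dimensional ellipsoids, containing a point interior to all the ellipsoids;*

(b) *an $\ell^p$ ball, $1\le p\le\infty$;*

(c) *a convex body whose boundary is a real-analytic hypersurface;*

(d) *a compact set defined by finitely many convex polynomial inequalities, of which at most $r\ge1$ are nonlinear, and containing a point at which the nonlinear ones are strict.*

*Put $r=1$ if type (d) does not occur. Under (2.2),*

$$\|x_n-x^*\|\le2\sqrt{\Lambda R}\,\exp\big(-c\,(n/m)^{1/r}\big),$$

*where $c>0$ depends only on the uncertainty sets.*

*If instead $X$ is finite-dimensional and $C$, $\mathcal V_i$, $g_i$ are semialgebraic, then $\|x_n-x^*\|=O(\exp(-c'n^{1/r}))$ with no constraint qualification. Here $c'>0$ may depend on the problem.*

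*Proof.* We check the hypotheses of Theorem 3.2.

(d) The function $t\mapsto D_l(v+t(w-v),v)$ is a polynomial of bounded degree, nonnegative and nondecreasing for $t\ge0$. The uniform norms on $[0,1]$ and $[0,2]$ are equivalent for such polynomials, which gives (ii). For (iii), give each nonlinear inequality its own group.

(a) Each nonzero $D_l$ is a positive definite quadratic form in $w-v$, so one group suffices.

(b) The cases $p=1,\infty$ belong to (a). Otherwise take $F(v)=\sum_j|v_j|^p-1$. Condition (ii) holds because $|a+h|^p-|a|^p-p\operatorname{sgn}(a)|a|^{p-1}h$ is comparable to $h^2(|a|+|h|)^{p-2}$, with constants depending only on $p$.

(c) Place the origin in the interior and take $F=\mu^2-1$, where $\mu$ is the gauge. It is analytic away from $0$. For a boundary point $v$ and a unit vector $e$, write $\psi(t)=D(v+te,v)=\sum_{j\ge2}a_j(v,e)t^j$ near $t=0$.

If all $a_j$ vanished, then $\mu^2$ would be locally affine on this line. The convex function $\mu$ would be locally constant there, so the line would miss $0$. By analyticity the whole line would lie in the body, which is impossible.

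By compactness there are therefore $d$ and $c_2>0$ with $N(t):=\sum_{j=2}^d|a_j|t^j\ge c_2t^d$ for all $v,e$ and $0\le t\le1$. The Taylor remainder is uniformly $O(t^{d+1})$, and $\psi(t)=\max_{[0,t]}\psi$. By equivalence of norms on polynomials, $\psi(t)$ is uniformly comparable to $N(t)$ on some interval $[0,2t_0]$. Since $N(2t)\le2^dN(t)$, condition (ii) holds for $\|w-v\|\le t_0$. For $t_0\le t\le\operatorname{diam}\mathcal V$, $\psi(t)$ is bounded away from zero and $\psi(2t)$ is bounded above.

Theorems 3.1 and 3.2 now give $\omega(\Delta_n)\le2R\exp(-2c(n/m)^{1/r})$ whenever $\Delta_n>0$. The first assertion follows from (2.1) and (2.2). In the semialgebraic case $\omega$ is a positive semialgebraic function, so it is bounded below by a power of $\varepsilon$ near $0$. This gives the second assertion. □

## 4 Characterization and Failure of Linear Convergence

We first show how to turn prescribed constraint values into a best approximation problem. The argument is a form of convex interpolation (cf. [18]).

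Let $m\le2$ and $\mathcal V_i=\mathcal V\subseteq\mathbb R^k$. Let $Z$ be the space of $m$-tuples $z=(z^1,\dots,z^m)$ of affine functions on $\mathbb R^k$, with the Euclidean norm of the coefficients. Put

$$X=Z\times\mathbb R^2,\qquad\bar x=0,\qquad g_i((z,\sigma,\zeta),v)=z^i(v).$$

These constraints are linear in $x$ and affine in $v$. We regard linear functionals on $Z$ as functionals on $X$.

**Lemma 4.1. (Realization)** *Let $T\in\mathbb N\cup\{\infty\}$. For $0\le t\le T$, including $t=T$, let $z_t\in Z$ and $e_t\in[0,1]$. Let $L_t$ be either zero or of the form $L_t(z)=\sum_iz^i(v_t^i)$ with $v^i_t\in\mathcal V$. Suppose that $z_T=0$, $e_T=0$, $L_t(z_t)=0$, and that for some $\theta\in(0,1]$, $M>0$ and all $s,t$,*

$$L_t(z_s)\ge e_s-e_t+\theta|e_s-e_t|,\qquad\|z_s-z_t\|^2\le M|e_s-e_t|. \tag{4.1}$$

*Put $\kappa=\theta/(16+2M)$. Then there are a compact convex set $C$ satisfying the robust Slater condition, and points $x_t\in C$ with first component $\kappa z_t$, such that:*

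(a) *$x_t=P_{K'}(0)$ for every closed convex $K'$ with $x_t\in K'\subseteq\{x\in C:L_t(x)\le0\}$;*

(b) *$x^*=x_T$, condition (1.1) holds with $\sum_i\lambda_i\le m$, and*

$$f(x^*)-f(x_t)=\kappa e_t,\qquad\|x_t-x^*\|^2\ge\theta\kappa e_t/2 .$$

*Proof.* Define

$$p_t=\big(\kappa z_t,\sqrt{\theta\kappa e_t/2}\big),\qquad\zeta_t=\sqrt{1-2\kappa e_t-\|p_t\|^2},\qquad x_t=(p_t,\zeta_t).$$

Since $\kappa M\le\theta/2$, we have $\|p_s-p_t\|^2\le\theta\kappa|e_s-e_t|$. Taking $s=T$ gives $\|p_t\|^2\le\kappa$, and so $\zeta_t\ge\frac12$. Hence

$$|\zeta_s-\zeta_t|\le|\zeta_s^2-\zeta_t^2|\le4\kappa|e_s-e_t|^{1/2}.$$

As $16\kappa\le\theta$, we obtain $\|x_s-x_t\|^2\le2\theta\kappa|e_s-e_t|$. Also $f(x_t)=\frac12-\kappa e_t$. By (4.1),

$$\langle x_t,x_s-x_t\rangle+L_t(x_s)=\kappa(e_t-e_s)-\tfrac12\|x_s-x_t\|^2+\kappa L_t(z_s)\ge0 .$$

Let $\hat x=(\hat z,0,10)$, where each $\hat z^i\equiv-1$. Then $G(\hat x)=-1$ and

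$$\langle x_t,\hat x-x_t\rangle+L_t(\hat x)\ge5-\sqrt2-1-2>0 .$$

Let $C$ be the closed convex hull of $\hat x$ and all the $x_t$. Then

$$\langle x_t,x-x_t\rangle+L_t(x)\ge0\qquad(x\in C).$$

This proves (a). For $t=T$ we have $x_T\in K$ and $L_T\le0$ on $K$, and the same inequality is (1.1). The rest of (b) follows from the definition of $x_t$. □

**Theorem 4.1. (Characterization of Linear Convergence)** *Let $\mathcal V\subseteq\mathbb R^k$ be compact and convex with nonempty interior. The following are equivalent.*

(i) *$\nu_{\mathcal V}(\varepsilon)=O(\log(2/\varepsilon))$.*

(ii) *There are $c>0$ and $q\in(0,1)$, depending only on $\mathcal V$, such that*

$$\Delta_n\le c\Big(\sum_i\lambda_i\Big)R\,q^{n/m}\qquad(n\ge0)$$

*for every problem with $\mathcal V_1=\dots=\mathcal V_m=\mathcal V$ that satisfies (1.1), and every run of the extended method.*

*Proof.* [(i) ⟹ (ii)]. This follows from Theorem 3.1 and Lemma 2.2.

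[(ii) ⟹ (i)]. Take an $\varepsilon$-chain $\ell_{-1},\ell_0,\dots,\ell_{n-1}$ with $n\ge1$. For $0\le t\le n$ put

$$r_t=\frac{\varepsilon(n-t)}{2n},\qquad e_t=r_t^2,\qquad w_t=\bar v+r_t(v_{-1}-\bar v)\in\mathcal V .$$

For $0\le s<n$ put $\sigma_s=\ell_s(\bar v)-\ell_s(v_{-1})\in[\varepsilon,2]$ and

$$z_s=2r_s\Big(r_s+\frac{\ell_s-\ell_s(\bar v)}{\sigma_s}\Big).$$

Let $z_n=0$, $L_0=0$, and $L_t(z)=z(w_t)$ for $t\ge1$. Then

$$z_s(w_t)=2r_s(r_s-r_t)=e_s-e_t+(r_s-r_t)^2,\qquad(r_s-r_t)^2\ge\frac{|e_s-e_t|}{2n}.$$

Moreover $|z_s|\le3$ on $\mathcal V$, and $|e_s-e_t|\ge\varepsilon^2/(4n^2)$ for $s\ne t$. So Lemma 4.1 applies with $m=1$, $T=n$, $\theta=1/(2n)$ and $M=c_1n^2/\varepsilon^2$, where $c_1$ depends only on $\mathcal V$.

For $s<n$ the point $v_s$ maximizes $z_s$. For $0\le j<s$ we have $z_s(v_j)\le2r_s(r_s-\varepsilon/2)\le0$, and for $j\le s$ we have $z_s(w_j)\le0$. By Lemma 4.1(a), $x_0,\dots,x_n$ is the run of the extended method that adds $v_s$ and $w_{s+1}$ in round $s$.

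For this run $R\le3$ and $\Delta_{n-1}=\kappa e_{n-1}\ge c_2\varepsilon^4/n^5$. Thus (ii) gives $c_2\varepsilon^4/n^5\le3cq^{n-1}$, and hence $n=O(\log(2/\varepsilon))$. □

This proof uses the extra scenarios $w_t$ to steer the iterates. The next theorem needs no such help: each of two constraints steers the other through its own worst cases. Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^p$, and put

$$\mathcal W_p=\operatorname{co}\Big(\big(\mathbb B\times\{0\}\times\{0\}\big)\cup\big(\{0\}\times\mathbb B\times\{1\}\big)\Big)\subseteq\mathbb R^{2p+1}.$$

**Theorem 4.2. (Slow Convergence with Two Constraints)** *For every $\delta>0$ there are $p$ and a finite-dimensional problem with compact $C$, two constraints linear in $x$, and $\mathcal V_1=\mathcal V_2=\mathcal W_p$, having the following properties. The robust Slater condition and (1.1) hold. In every round of the basic cutting-set method both maximizers are unique. For some $c>0$ and all $n\ge1$,*

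$$\|x_n-x^*\|\ge c\,n^{-1/2-\delta},\qquad\Delta_n\ge c\,n^{-1-2\delta}.$$

*Proof. Step 1: the scenarios.* Choose $p$ so large that $\alpha:=2/(p-1)\le\delta/2$ and that Lemma 2.3, with $\eta=0.001$, gives a map $H$ into $\mathbb R^{p-2}$. We may assume $H(0)=0$. For integers $t\ge-1$ put

$$\tau_t=-(t+t_0)^{-\alpha},\qquad h_t=\tau_{t+1}-\tau_t,\qquad u_t=\Big(\tau_t,\,H(\tau_t),\,\sqrt{1-\tau_t^2-\|H(\tau_t)\|^2}\Big).$$

The map $\xi\mapsto(\xi,\sqrt{1-\|\xi\|^2})$ has Lipschitz constant close to $1$ near $0$. So we can fix $t_0$ so large that the $u_t$ are well-defined unit vectors, $h_t\le h_{t-1}\le1.01h_t$, and

$$|\tau_s-\tau_t|\le\|u_s-u_t\|^2\le1.01|\tau_s-\tau_t|. \tag{4.2}$$

Summing the inequalities for $h_t$ gives, for $s,t\ge0$,

$$|\tau_t-\tau_s|\le|\tau_{t-1}-\tau_{s-1}|\le1.01|\tau_t-\tau_s|,\qquad|h_t-h_s|\le0.01|\tau_t-\tau_s|. \tag{4.3}$$

Next choose unit vectors $w_1,w_2,\dots\in\mathbb R^p$ successively so that

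$$\|w_j-w_s\|^2\ge\rho_s:=c_0s^{-\alpha}\qquad(j<s).$$

For small $c_0>0$ this is possible, by comparing surface areas on the sphere.

*Step 2: the constraint values.* An affine function on $\mathbb R^{2p+1}$ can be prescribed independently on the two balls that generate $\mathcal W_p$. We write it as a pair of affine functions on $\mathbb R^p$. The $u_t$ are regarded as points of the first ball, and the $w_t$ as points of the second.

For a unit vector $a$ let $Q_a(u)=2-2\langle a,u\rangle$. This affine function equals $\|u-a\|^2$ on the sphere. On $\mathbb B$ it takes values in $[0,4]$ and vanishes only at $a$. For $s\ge1$ define

$$U_s=\tfrac23\big(\|u_s-u_{s-2}\|^2-Q_{u_s}\big),\qquad Y_s(u)=u^{(1)}-\tau_{s-1}+0.9\,Q_{u_{s-1}}(u),\qquad W_s=7\big(1-Q_{w_s}/\rho_s\big),$$

where $u^{(1)}$ is the first coordinate. Let $i(s)=1$ for odd $s$ and $i(s)=2$ for even $s$. Define $y_s\in Z$ by

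$$y_s^{i(s)}=(U_s,0),\qquad y_s^{i(s+1)}=(Y_s,W_s)\qquad(s\ge1),$$

and by $y_0^{i(j)}=(5-Q_{u_j},0)$ for $j=-1,0$.

The unique maximizers of the two components of $y_0$ are $u_{-1}$ and $u_0$. For $s\ge1$, the unique maximizer of $y_s^{i(s)}$ is $u_s$. That of $y_s^{i(s+1)}$ is $w_s$, because $Y_s<7$ on $\mathbb B$.

Suppose that the first components of the iterates before round $s\ge1$ are positive multiples of $y_0,\dots,y_{s-1}$. Then the stored scenarios are $u_j\in S_{i(j)}$ for $-1\le j<s$, and $w_j\in S_{i(j+1)}$ for $1\le j<s$. The vector $y_s$ satisfies all of them, for the following reasons.

- $U_s(u_{s-2})=0$. For $j\le s-4$ we have $\tau_s-\tau_j\ge2(\tau_s-\tau_{s-2})$, so $U_s(u_j)<0$ by (4.2).
- $Y_s(u_{s-1})=0$. For $j<s-1$ we have $Y_s(u_j)\le(0.909-1)(\tau_{s-1}-\tau_j)<0$.
- $W_s(w_j)\le0$ for $j<s$, and $y_s^{i(s)}$ vanishes on the second ball.

*Step 3: the multipliers.* Let $L_0=0$ and

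$$L_t(z)=z^{i(t-1)}(u_{t-1})+z^{i(t-2)}(u_{t-2})\qquad(t\ge1).$$

This functional uses only scenarios stored before round $t$, and $L_t(y_t)=0$. We claim that

$$L_t(y_s)\ge\tau_t-\tau_s+0.1|\tau_t-\tau_s|\qquad(t\ge1,\ s\ge0). \tag{4.4}$$

For $s=0$ the left side is at least $2$, and the claim is clear. Let $s\ge1$ and $t\ne s$. By (4.2) and (4.3),

$$Y_s(u_{j-1})\ge\tau_j-\tau_s+0.89|\tau_j-\tau_s|\qquad(j\ge0). \tag{4.5}$$

Suppose first that $t-s$ is even, and put $D=|\tau_t-\tau_s|$. Then $L_t(y_s)=Y_s(u_{t-1})+U_s(u_{t-2})$. Since $|t-s|\ge2$, (4.3) shows that both $\tau_s-\tau_{s-2}$ and $|\tau_{t-2}-\tau_{s-2}|$ are at most $1.01^2D$. Hence

$$U_s(u_{t-2})\ge\tfrac23\big(-0.01(\tau_s-\tau_{s-2})-1.01|\tau_{t-2}-\tau_{s-2}|\big)\ge-0.7D .$$

Together with (4.5) for $j=t$, this gives (4.4).

Suppose now that $t-s$ is odd, and put $D'=|\tau_{t-1}-\tau_s|$. Then $L_t(y_s)=U_s(u_{t-1})+Y_s(u_{t-2})$, and

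$$U_s(u_{t-1})\ge\tfrac23(2h_s-1.01D')\ge\tfrac43h_{t-1}-0.7D' .$$

Together with (4.5) for $j=t-1$, this gives

$$L_t(y_s)\ge\tau_t-\tau_s+\tfrac13h_{t-1}+0.19D' .$$

As $|\tau_t-\tau_s|\le h_{t-1}+D'$, (4.4) follows.

*Step 4: scaling.* Put $N=4+1/\alpha$ and

$$e_t=|\tau_t|^N=(t+t_0)^{-1-4\alpha},\qquad b_t=N|\tau_t|^{N-1},\qquad z_t=b_ty_t .$$

Convexity of $|\tau|^N$ gives $b_s(\tau_t-\tau_s)\ge e_s-e_t$. The function $\xi\mapsto\xi+0.1|\xi|$ is increasing and positively homogeneous. So (4.4) yields the first inequality of (4.1), with $\theta=0.1$, for $t\ge1$. For $t=0$ it holds because $e_s\le e_0$.

Since $\|y_t\|=O((t+1)^\alpha)$, we have $\|z_t\|^2=O((t+1)^{-2-4\alpha})$. On the other hand, for $s<t$,

$$e_s-e_t\ge e_s-e_{s+1}\ge c_1(s+1)^{-2-4\alpha}$$

with $c_1>0$. This gives the second inequality of (4.1) for some $M$.

Finally let $z_\infty=0$, $e_\infty=0$ and $L_\infty(z)=z^1(u_\infty)+z^2(u_\infty)$, where $u_\infty=\lim u_t$. Both inequalities pass to the limit, so Lemma 4.1 applies with $T=\infty$.

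By Step 2, Lemma 4.1(a) and induction, its points $x_t$ are exactly the iterates of the basic method. Lemma 4.1(b) gives the stated lower bounds. □

**Remark 4.1. (Sharpness of the Exponent)** Suppose that (2.2) holds and all $g_i(\cdot,v)$ are $L$-Lipschitz. If $\Delta_n>0$, then $\Delta_n\le\Lambda G(x_n)\le\Lambda L\|x_{n+1}-x_n\|$. With (2.1) this gives $\Delta_n^2\le2\Lambda^2L^2(\Delta_n-\Delta_{n+1})$, and so the familiar bound $\Delta_n\le2\Lambda^2L^2/n$ (cf. [13]). Theorem 4.2 shows that no better power of $n$ holds for all finite-dimensional problems, even with a constant depending on the problem.

**Remark 4.2. (Dependence on the Formulation)** In Theorem 4.2, replace each constraint by two constraints, one for each ball. The set $K$ and the point $x^*$ are unchanged, but the method now converges linearly by Corollary 3.1.

**Remark 4.3. (Multicut Decomposition)** In Theorem 4.2 both multipliers equal $1$ in every round $t\ge1$. So $x_t$ also minimizes $f+\sum_{i=1}^2\max_{v\in S_i}g_i(\cdot,v)$ over $C$. The example is therefore also a slow run of the multicut scheme of Birge and Louveaux [2], applied to $f+G_1+G_2$ with $G_i=\max_{v\in\mathcal V_i}g_i(\cdot,v)$.

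## 5 Shape-Preserving Interpolation under Uncertainty

We now apply the results to the robust interpolation problem of [10, Section 4]:

$$(RSP_e)\qquad\begin{aligned}\min_{x\in L^2[0,1]}\ &\|x-\bar x\|\\ \text{s.t. }\ &\Big\langle a_i^{(0)}+\sum_{l=1}^kv^{(l)}a_i^{(l)},x\Big\rangle\le\beta_i^{(0)}+\sum_{l=1}^kv^{(l)}\beta_i^{(l)},\quad\forall\,\|v\|\le1,\ i=1,\dots,m,\\ &\langle h_j,x\rangle=d_j,\ j=1,\dots,r,\qquad x\ge0\ \text{a.e.}\end{aligned}$$

Take $C=\{x\ge0:\langle h_j,x\rangle=d_j,\ \forall j\}$. Each round then solves an ordinary shape-preserving problem with finitely many linear constraints. The worst case for constraint $i$ is the unit vector in the direction $(\langle a_i^{(l)},x_n\rangle-\beta_i^{(l)})_{l=1}^k$, or any scenario if this vector is zero.

**Theorem 5.1. (Ellipsoidal Data Uncertainty)** *Let $x_n$ be the iterates for $(RSP_e)$.*

(i) *If some $\hat x\in C$ satisfies all the uncertain inequalities strictly, then $\|x_n-x^*\|=O(2^{-n/(5^km)})$.*

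(ii) *If the problem is feasible and $\bar x$, $a_i^{(l)}$, $h_j$ are piecewise polynomials with finitely many pieces, then $\|x_n-x^*\|=O(q^n)$ for some $q\in(0,1)$ depending on the data.*

*Proof.* Part (i) follows from Lemma 2.2 and Corollary 3.1.

For (ii) we may assume $\Delta_0>0$. Let $Ax$ be the finite vector of all inner products $\langle a_i^{(l)},x\rangle$ and $\langle h_j,x\rangle$, and put

$$\varphi(u)=\inf\{f(x):x\ge0,\ Ax=u\}.$$

By weak compactness of the sublevel sets of $f$, the function $\varphi$ is proper, convex and lower semicontinuous, and the infimum is attained when finite. Pointwise maximization gives its conjugate:

$$\varphi^*(y)=\tfrac12\int_0^1[\bar x+A^*y]_+^2\,dt-\tfrac12\|\bar x\|^2 .$$

On each polynomial piece, $\bar x+A^*y$ is positive on a bounded number of intervals, whose endpoints are semialgebraic in $y$. On those intervals the integrand has an antiderivative polynomial in $(t,y)$. So $\varphi^*$ is semialgebraic, and by the Tarski–Seidenberg theorem so is $\varphi=\varphi^{**}$.

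We have $G(x)=\tilde G(Ax)$ with $\tilde G$ semialgebraic. The number $\omega(\varepsilon)$ is the infimum of $\tilde G(u)$ subject to $\varphi(u)\le f(x^*)-\varepsilon$ and the interpolation equations. Thus $\omega$ is semialgebraic on $(0,\Delta_0]$, and it is positive by Lemma 2.1. Hence $\omega(\varepsilon)\ge c\varepsilon^a$ near $0$. The conclusion follows from Theorem 3.1, the bound on the cap number in the proof of Corollary 3.1, and (2.1). □

Part (ii) covers the B-spline data that arise in monotone and convex interpolation. It does not require Lagrange multipliers to exist.

## 6 Conclusion and Further Research

Under affine uncertainty, one scenario per constraint certifies the robust best approximation, exactly under (1.1) and approximately in general. The cutting-set method is fast when these scenarios cannot stay violated for many rounds while other scenarios are returned as the worst cases. The cap number measures this. It grows at most logarithmically for strictly feasible intersections of ellipsoids, whereas convex hulls of two ellipsoids allow convergence almost as slow as $n^{-1/2}$.

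Three questions remain. We have proved necessity of the cap condition only for the extended method, and do not know the exact condition for the basic one. We have not determined the worst exponent in Theorem 4.2 for a given dimension. We also do not know when the power $1/r$ in Corollary 3.2(d) is attained.

## References

[1] A. Ben-Tal, L. El Ghaoui and A. Nemirovski, *Robust Optimization*, Princeton University Press, 2009.

[2] J. R. Birge and F. V. Louveaux, A multicut algorithm for two-stage stochastic linear programs, *European J. Oper. Res.*, **34** (1988), 384–392.

[3] J. W. Blankenship and J. E. Falk, Infinitely constrained optimization problems, *J. Optim. Theory Appl.*, **19** (1976), 261–281.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[5] K. Bredies, M. Carioni, S. Fanzon and D. Walter, Asymptotic linear convergence of fully-corrective generalized conditional gradient methods, arXiv:2110.06756.

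[6] J. Bruna, A. Nagel and S. Wainger, Convex hypersurfaces and Fourier transforms, *Ann. of Math.*, **127** (1988), 333–365.

[7] L. A. Caffarelli and C. E. Gutiérrez, Real analysis related to the Monge–Ampère equation, *Trans. Amer. Math. Soc.*, **348** (1996), 1075–1092.

[8] A. Eftekhari and A. Thompson, Sparse inverse problems over measures: equivalence of the conditional gradient and exchange methods, arXiv:1804.10243.

[9] A. Flinth, F. de Gournay and P. Weiss, On the linear convergence rates of exchange and continuous methods for total variation minimization, arXiv:1906.09919.

[10] V. Jeyakumar, J. H. Wang and G. Li, Lagrange multiplier characterizations of robust best approximations under constraint data uncertainty, *J. Math. Anal. Appl.*, **393** (2012), 285–297.

[11] J.-P. Kahane, Hélices et quasi-hélices, in *Mathematical Analysis and Applications, Part B*, Adv. Math. Suppl. Stud. 7B, Academic Press, 1981, 417–433.

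[12] A. Mutapcic and S. Boyd, Cutting-set methods for robust convex optimization with pessimizing oracles, *Optim. Methods Softw.*, **24** (2009), 381–406.

[13] A. Oustry and M. Cerulli, Convex semi-infinite programming algorithms with inexact separation oracles, arXiv:2307.14181.

[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[15] T. Seidel and K.-H. Küfer, An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence, arXiv:1910.13798.

[16] M. Sion, On general minimax theorems, *Pacific J. Math.*, **8** (1958), 171–176.

[17] M. Talagrand, Approximating a helix in finitely many dimensions, *Ann. Inst. H. Poincaré Probab. Statist.*, **28** (1992), 355–363.

[18] A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.*, **161** (2017), 307–345.
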